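# Limits of performance certification in nonlinear systems with nearly Markovian switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete-time switched systems with black-box nonlinear modes and arbitrary bounded stage costs. The switches follow a known Markov chain with positive transition probabilities, except that each decision passes to an adversary with probability $\eta\le 1/2$. A minimum dwell time $\delta$ may be imposed. We seek the best exponent $a^*$ for which $n$ simulations enclose the worst-case expected discounted cost, with prescribed confidence, in an interval of length about $n^{-a^*}$. Let $H=1/(1-\gamma^\delta)$, where $\gamma$ is the discount factor, and let $H\to\infty$ with the chain fixed. The best deterministic exponent has order $1/H$. For randomized algorithms and $\eta=H^{-\theta}$, we prove that $a^*$ tends to $1/2$ if $\theta\ge1$, tends to $\theta-1/2$ if $1/2<\theta<1$, and has order $1/\log H$ if $\theta=1/2$. For $0<\theta<1/2$ we determine it up to a logarithmic factor, and for fixed $\eta>0$ it has the deterministic order $1/H$. Thus the Monte Carlo rate is lost even against an adversary too weak to be detected over the effective horizon.

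*Key words:* Switched systems; planning; performance certification; Markov jump systems; complexity lower bounds.

## 1 Introduction

A switched system moves among finitely many dynamics, its modes. When the switches represent faults or other events outside the designer's control, one wants to certify performance by enclosing the resulting cost in a short interval. Buşoniu, Daafouz, Bragagnolo and Morărescu [4] did this with optimistic planning [11], for discounted costs and modes that can only be simulated. They treat two models of uncontrolled switches. In the first, called PW, an adversary picks the modes, possibly under a dwell-time constraint. In the second, PS, the modes follow a known Markov chain. In the hardest cases of both, without dwell time, the gap between their bounds after $n$ simulations decays with exponent $\log(1/\gamma)/\log M$, where $M$ is the number of modes. For $\gamma=0.98$ and two modes, this is about $0.03$.

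The two models separate once a certificate may fail with small probability. In PS, averaging random trajectories gives the exponent $1/2$ for every $\gamma$. In PW, randomization does not improve the worst-case exponent, because a cost can be hidden on a single sequence [13]. Transition probabilities are seldom known exactly: in the stochastic example of [4], four of them are unknown and are fixed by hand. We therefore ask how far the rates of [4] can be improved when the switches are only nearly Markovian.

Our model gives each switching decision to an adversary with probability $\eta\le1/2$, and otherwise uses a fixed chain with positive entries. Let $H=1/(1-\gamma^\delta)$ be the effective horizon under dwell time $\delta$, and let $\Lambda=\eta^2H$. The main result is that the best exponent a randomized algorithm can guarantee over all systems with bounded costs satisfies

$$a^*=(1+o(1))\,\frac12\min\Big\{1,\frac{\log(1/\Lambda)}{\log H}\Big\}\qquad\text{as }H\to\infty,\ \Lambda\to0 .$$

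There are thus two thresholds. The exponent leaves $1/2$ at $\eta\approx1/H$, and it has fallen to order $1/\log H$ at $\eta\approx1/\sqrt H$. For $\Lambda$ bounded away from zero, we give bounds that differ by a factor $O(\log(1/\eta))$.

The main contribution is the lower bound on computation. We construct a block of about $H$ decisions whose value depends on whether a random walk has many small increments or fewer large ones. The adversary profits differently from the two, while a simulator needs nearly $H$ calls to distinguish them. Each additional layer of blocks multiplies the difference in value by about $\eta\sqrt H$, and the required computation by nearly $H$. A multilevel planner matches this trade-off.

In the context of existing methods, our problem is a robust dynamic program [12] with contamination uncertainty [18]. Sparse sampling [13], its robust version [16], and adaptive planners such as [9] avoid dependence on the number of states. Multilevel methods solve discounted Bellman equations at polynomial cost, with an exponent that may diverge as $\gamma\to1$ [1]. The closest sharp results are due to Belomestny. For two actions and nonexpansive dynamics in dimension $d$, the complexity exponent has order $\min\{d,1/(1-\gamma)\}$ [2]. Exact exponents, with a phase transition, are known when the transition law is a moving atom plus a part that is smooth in total variation [3]. These results do not give the dependence on $\eta$. Hiding a favorable region in the tree, the usual source of planning lower bounds, is also insufficient here: its natural version, Proposition 9(ii), does not exclude the Monte Carlo rate when $\Lambda\le1$.

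Several tools come from elsewhere. The planner uses weighted estimates familiar from backward stochastic equations [6] and multilevel sampling [8,10,1], with separate indices for iteration and precision as in [3]. The lower bound uses moment matching for the absolute value [14,5] and a simulation argument from query complexity [7].

Section 2 states the problem and Section 3 gives background. Section 4 analyzes the planner, and Section 5 proves limits for all algorithms. Section 6 combines them and discusses special cases. Section 7 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $S,\ M,\ p,\ p_{\min}$ | modes, their number, transition matrix, its least entry |
| $\gamma,\ \delta,\ \eta$ | discount factor, dwell time, contamination level |
| $H,\ \Lambda$ | $1/(1-\gamma^\delta)$ and $\eta^2H$ |
| $a^*,\ a^{\rm det}$ | best randomized and deterministic exponents |
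| $l(u),\ \Gamma(u)$ | cost and discount accumulated up to node $u$ |
| $\mathcal E,\ \lvert\cdot\rvert_{\mathcal E}$ | worst-case expectation and its seminorm |
| $E_Q$ | expectation over decisions with law $Q$ |
| $\mathbb E,\ \lVert\cdot\rVert_2$ | mean and $L^2$ norm over a random algorithm or instance |

## 2 Problem statement

Consider a system with modes $S=\{1,\dots,M\}$, $M\ge2$, and initial state $x_0$. Its dynamics and cost are

$$x_{k+1}=f_{\sigma_k}(x_k),\qquad J=\sum_{k\ge0}\gamma^kg(x_k,\sigma_k),\qquad\gamma\in(0,1).$$

The mode sequence is generated by successive *decisions*. Suppose mode $i$ is active and mode $j$ is selected. Then $j$ is applied for one step if $j=i$, and for $\delta\ge1$ steps otherwise, after which the next decision is made. A known initial mode is active before time $0$.

At each decision, with probability $1-\eta$ the mode $j$ is drawn from $p(i,\cdot)$. With probability $\eta$ it is chosen by an adversary who knows the system and the past, and who may randomize.

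**PC. Contaminated switches:** Find $J_\eta=\sup_QE_QJ$, where $Q$ ranges over the laws that the adversary can induce.

For $\eta=0$ and $\delta=1$ this is PS, and for $\eta=1$ it is PW with dwell time $\delta$. Two assumptions hold throughout.

**Assumption 1** *The stage costs lie in $[0,1]$.*

**Assumption 2** *We have $p_{\min}:=\min_{i,j}p(i,j)>0$, $0\le\eta\le1/2$, and $H:=1/(1-\gamma^\delta)\ge2$.*

As in [4], no regularity of $f$ or $g$ is required. An algorithm knows $p,\gamma,\delta,\eta$ and the initial state and mode. It learns about the system through *calls*, each returning $f_\sigma(x)$ and $g(x,\sigma)$ for a pair $(x,\sigma)$ of its choice.

**Definition 3** *An exponent $a\ge0$ is attainable if, for every budget $n$, some randomized algorithm makes at most $n$ calls and returns an interval of length $O(n^{-a})$ that contains $J_\eta$ with probability at least $3/4$, on every system. The implied constant may depend on $p,\gamma,\delta,\eta,a$, but not on the system. Let $a^*$ be the supremum of the attainable exponents, and $a^{\rm det}$ the same supremum for deterministic algorithms.*

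Medians of repeated runs give any fixed confidence below one, with the same exponent. Replacing $g$ by $1-g$ shows that the exponents also apply to the minimal cost of a controller whose commands get through with probability $\eta$.

**Example 1** Take $M=2$, $\delta=1$ and uniform $p$. Given the past, each mode then has probability between $(1-\eta)/2$ and $(1+\eta)/2$, and nothing else is known. The switching signal is a Santha–Vazirani source [15]. □

Below, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on $p$.

## 3 Background: Worst-case expectations on the planning tree

A node $u$ is a finite word of decisions, with depth $|u|$ and children $uj$, $j\in S$. The root is $\emptyset$. Let $p_u$ be the row of $p$ for the mode active at $u$. Let $l(u)$ be the discounted cost accumulated along $u$, and let $\Gamma(u)$ be $\gamma$ raised to the elapsed time. For $y\in\mathbb R^M$ put

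$$F_u(y)=\langle p_u,y\rangle+h_u(y),\qquad h_u(y)=\eta\big(\max_jy_j-\langle p_u,y\rangle\big).$$

Write $\mathrm{sd}_u$ for standard deviation under $p_u$. With $d=y-y'$,

$$|h_u(y)-h_u(y')|\le\eta\max_j|d_j-\langle p_u,d\rangle|\le\eta\,p_{\min}^{-1/2}\,\mathrm{sd}_u(d).\tag{1}$$

Given a function $\varphi$ on the nodes of depth $K$, define $\mathcal E_u\varphi$ by backward recursion with the maps $F_u$, and write $\mathcal E\varphi$ for the root value. Dynamic programming gives $\mathcal E\varphi=\max_QE_Q\varphi$. Hence $\mathcal E$ is positively homogeneous, commutes with adding constants, and satisfies

$$|\mathcal E(\varphi+\varphi')-\mathcal E\varphi|\le|\varphi'|_{\mathcal E}:=\max_Q|E_Q\varphi'|=\max\{\mathcal E\varphi',\mathcal E(-\varphi')\}.\tag{2}$$

The *nominal* law $P$, under which all decisions follow $p$, is one of the laws $Q$. A one-step law $(1-\eta)p_u+\eta\pi$ has $\chi^2$-divergence at most $\eta^2/p_{\min}$ from $p_u$. Over $t$ decisions, therefore,

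$$E_P(dQ/dP)^2\le(1+\eta^2/p_{\min})^t.\tag{3}$$

Set $\bar H=4H/p_{\min}$ and $\bar\gamma=e^{-1/\bar H}$. Under any $Q$, each decision is a switch with conditional probability at least $p_{\min}/2$. Also $1-\gamma^{2\delta}\ge1/H$. So the node $v$ reached $t$ decisions after $u$ satisfies

$$E_Q\big(\Gamma(v)/\Gamma(u)\big)^2\le\big(1-p_{\min}/(2H)\big)^t\le\bar\gamma^{2t}.\tag{4}$$

Let $V(u)=\mathcal E_ul$, with $l$ taken at depth $K$. By Assumption 1 and (4),

$$0\le V(u)-l(u)\le\frac{\Gamma(u)}{1-\gamma},\qquad0\le J_\eta-V(\emptyset)\le\frac{\bar\gamma^K}{1-\gamma}.\tag{5}$$

Expanding the whole tree to depth $K$ takes $O(M^K)$ calls, so

$$a^*\ge a^{\rm det}\ge1/(\bar H\log M).\tag{6}$$

## 4 Solving the contaminated problem by randomized planning

We approximate $V$ by a short iteration whose steps are expectations under the nominal chain, and then estimate those expectations. Put $\bar\eta=\max\{\eta\,p_{\min}^{-1/2},1/\bar H\}$. Throughout this section, $T\in[1,\bar H]$ is a parameter such that

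$$\chi:=2\bar\eta\sqrt T<1.$$

We also set $\mu=\bar\eta/\sqrt T$ and $L=\min\{2\sqrt T,4\bar\eta\bar H\}\ge2$.

### 4.1 A contracting iteration

Let $W_0=l$. Let $W_{r+1}=l$ at depth $K$, and at smaller depths let

$$W_{r+1}(u)=h_u(W_r)+\mu\langle p_u,W_r\rangle+(1-\mu)\langle p_u,W_{r+1}\rangle.\tag{7}$$

Functions on the right are evaluated at the children of $u$. The function $V$ is a fixed point of (7).

**Lemma 4** *For $r\ge1$, $\ |W_r(\emptyset)-V(\emptyset)|\le\chi^re^{K/T}\bar\gamma^K\sqrt K/(1-\gamma)$.*

*Proof:* Let $D_r=W_r-V$, which vanishes at depth $K$. Put $m_r(u)=\langle p_u,D_r\rangle$ and $z_r(u)=\mathrm{sd}_u(D_r)$. By (1) and (7), $|D_{r+1}|\le\bar\eta z_r+\mu|m_r|+|m_{r+1}|$. The inequality $(x+y)^2\le(1+T)x^2+(1+1/T)y^2$ then gives

$$D_{r+1}^2\le\chi^2(z_r^2+m_r^2/T)+(1+1/T)\,m_{r+1}^2.\tag{8}$$

Along a nominal path $u_0=\emptyset,u_1,\dots,u_K$, define

$$N_r=\sum_{t<K}(1+2/T)^t\,E_P\big[z_r(u_t)^2+m_r(u_t)^2/T\big].$$

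Evaluate (8) at $u_t$, multiply by $(1+2/T)^t$, take expectations, and sum over $t<K$. On the left, use $D_{r+1}(u_K)=0$ and

$$E_PD_{r+1}(u_{t+1})^2=E_P\big[m_{r+1}(u_t)^2+z_{r+1}(u_t)^2\big].$$

After moving the terms in $m_{r+1}^2$ to the left, we obtain $D_{r+1}(\emptyset)^2+N_{r+1}\le\chi^2N_r$. Finally, (4), (5) and $T\le\bar H$ give $N_0\le K(e^{1/T}\bar\gamma)^{2K}/(1-\gamma)^2$. ■

### 4.2 Multilevel evaluation

Normalize the iterates as $U_r(u)=(W_r(u)-l(u))/\Gamma(u)$, so that $U_0=0$. Put $c_u(j)=(l(uj)-l(u))/\Gamma(u)\in[0,\delta]$ and $\gamma_u(j)=\Gamma(uj)/\Gamma(u)\le1$. With componentwise products, (7) becomes

$$U_{r+1}(u)=\psi_u(U_r)+(1-\mu)\langle p_u,\gamma_uU_{r+1}\rangle,$$

where

$$\psi_u(y)=\langle p_u,c_u\rangle+h_u(c_u+\gamma_uy)+\mu\langle p_u,\gamma_uy\rangle .$$

We have $\psi_u(0)=F_u(c_u)$ and $\mu\le\bar\eta$. With (1), this yields

$$0\le\psi_u(0)\le\delta,\qquad|\psi_u(y)-\psi_u(y')|\le2\bar\eta\,\langle p_u,(y-y')^2\rangle^{1/2}.\tag{9}$$

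Let $\vartheta=(1-\mu)\bar\gamma$. A *draw* from $u$ picks $t\ge0$ with probability $(1-\vartheta)\vartheta^t$ and makes $t$ nominal decisions, reaching a node $v$. Its weight is

$$I=\frac{\Gamma(v)}{\Gamma(u)\,\bar\gamma^t(1-\vartheta)}.$$

If $|u|+t\ge K$, the draw contributes zero and nothing is simulated. A draw, including the expansion of $v$, takes at most $(K+M)\delta$ calls. Unrolling the recursion, and using (4) and $1-\vartheta\ge\max\{\mu,1/(2\bar H)\}$, we get

$$U_{r+1}(u)=\mathbb E[I\psi_v(U_r)],\qquad\|I\|_2\le\frac1{1-\vartheta},\qquad2\bar\eta\|I\|_2\le L.\tag{10}$$

Algorithm 1 estimates $U_r(u)$ at precision level $k$, using the sample sizes $n_j=6(j+1)^24^j$.

**Algorithm 1** Estimate$(r,k,u)$.

1. If $r=0$ or $k=0$, return $0$.
2. For each $i=0,\dots,k$, generate $n_{k-i}$ independent copies of $Y_i$ as follows.
   - Make a draw $(v,I)$ from $u$.
   - If $i=0$, set $Y_0=I\psi_v(0)$.
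   - Otherwise, for all $j\in S$ compute independently $y_j=$ Estimate$(r-1,i,vj)$ and $y'_j=$ Estimate$(r-1,i-1,vj)$. Set $Y_i=I(\psi_v(y)-\psi_v(y'))$.
3. Return the sum over $i$ of the sample means of $Y_i$.

**Lemma 5** *Let $b_r=(2L)^r\delta/(1-\vartheta)$. Algorithm 1 has root mean square error at most $b_r2^{-k}$. For every $s>2$ it makes at most $C_s^r2^{sk}$ draws, where $C_s=(2M+1)\sum_{j\ge0}n_j2^{-sj}<\infty$.*

*Proof:* We use induction on $r$; the case $r=0$ is exact. By (9) and (10), $|U_r|\le b_0+Lb_{r-1}\le b_r$, which settles $k=0$.

For $k\ge1$, the means of the $Y_i$ telescope. By (9), (10) and the induction hypothesis, the bias is at most $Lb_{r-1}2^{-k}=b_r2^{-k}/2$. The same bounds give $\|Y_i\|_2\le\frac32b_r2^{-i}$ for all $i\ge0$. The variance is therefore at most

$$\tfrac94\,b_r^24^{-k}\sum_{j\ge0}4^j/n_j\le\tfrac34\,b_r^24^{-k},$$

and the error bound follows. The number of draws is at most

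$$\sum_{i=0}^kn_{k-i}\big(1+2MC_s^{r-1}2^{si}\big)\le C_s^r2^{sk}.\qquad■$$

**Theorem 6** *For every $s>2$ and every $T\in[1,\bar H]$ with $\chi<1$,*

$$\frac1{a^*}\le s+\frac{\bar H}{T}\cdot\frac{\log C_s+s\log(2L)}{\log(1/\chi)}.\tag{11}$$

*Proof:* Run Algorithm 1 at the root with

$$r=\lceil K/(T\log(1/\chi))\rceil,\qquad k=\lceil\log_2(b_r\bar\gamma^{-K})\rceil.$$

By (5), Lemmas 4 and 5, and Chebyshev's inequality, the result is within $(3+\sqrt K)\bar\gamma^K/(1-\gamma)$ of $J_\eta$ with probability at least $3/4$. This gives an interval of length $e^{-K/\bar H+o(K)}$.

The number of calls is at most $(K+M)\delta\,C_s^r2^{sk}$. Its logarithm is at most $K/\bar H$ times the right side of (11), plus $o(K)$. For a given budget, take the largest affordable $K$. ■

## 5 Limits for all algorithms

### 5.1 Reduction to testing

Every function $\varphi:S^K\to[0,1]$ can be realized by a stable scalar system. Take $x_0=0$ and $f_j(x)=(x+j)/(M+1)$ on $[0,1]$. The digits of the state in base $M+1$ record the past modes, and hence the past decisions. If $x_u$ is the state after a word $u$ of depth $K-1$, put

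$$g(x_u,j)=\gamma^{\delta K}\varphi(uj)/\Gamma(u)\le1,$$

and put $g=0$ elsewhere. Then

$$J_\eta=\gamma^{\delta K}\mathcal E\varphi,\qquad\gamma^{\delta K}\ge e^{-2K/H}.\tag{12}$$

Each call can be answered with at most one query to $\varphi$.

**Lemma 7** *Let $A>0$ and $B\ge0$. Suppose that for infinitely many $K$ there are random functions $\varphi_0,\varphi_1:S^K\to[0,1]$ and numbers $y_0,y_1$ with the following properties.*

*(i) $y_1-y_0\ge e^{-BK+o(K)}$, and each of the events $\mathcal E\varphi_0\le y_0$ and $\mathcal E\varphi_1\ge y_1$ has probability at least $0.9$.*

*(ii) For some budget $e^{AK+o(K)}$, the output laws of any adaptive query algorithm on $\varphi_0$ and on $\varphi_1$ are within total variation distance $0.1$.*

*Then $a^*\le(B+2/H)/A$.*

*Proof:* If a larger exponent were attainable, then for large $K$ this budget would give an interval shorter than $\gamma^{\delta K}(y_1-y_0)$. Consider the event that the interval contains a point at least $\gamma^{\delta K}y_1$. By (12), its probability is at least $0.9\cdot0.75$ on $\varphi_1$, and at most $1-0.9\cdot0.75$ on $\varphi_0$. This contradicts (ii). ■

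The adversary sees the realized instance and can exploit its random fluctuations. The next lemma limits this effect. Put $\omega=(1-p_{\min}/4)^{1/2}$.

**Lemma 8** *Let $\eta\le p_{\min}/(4M)$. Let $X(w)$, $w\in S^t$, be independent, with $\|X(w)\|_2\le\beta$ and $|\mathbb EX(w)|\le\beta_0$. Then*

$$\operatorname{Var}(\mathcal EX)\le\omega^{2t}\beta^2,\qquad|\mathbb E\,\mathcal EX|\le\beta_0+C\eta\beta,$$

$$\big\||X|_{\mathcal E}\big\|_2\le2\beta_0+C(\eta+\omega^t)\beta.$$

*If the law of $X(w)$ depends only on the last letter of $w$, then changing the initial mode changes $\mathbb E\,\mathcal EX$ by at most $2\omega^t\beta$.*

*Proof:* The values $Y_j$ at the children of a node are independent. The map $F_u$ is Lipschitz in its $j$th argument with constant $L_j=(1-\eta)p_u(j)+\eta$. The Efron–Stein inequality [17] gives $\operatorname{Var}F_u(Y)\le\sum_jL_j^2\operatorname{Var}Y_j$. Here

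$$\sum_jL_j^2\le\max_jL_j\sum_jL_j\le(1-p_{\min}/2)(1+M\eta)\le\omega^2.$$

So the standard deviation at height $k$ above the leaves is at most $\omega^k\beta$. For children at height $k$,

$$0\le\mathbb EF_u(Y)-F_u(\mathbb EY)\le\eta\,\mathbb E\max_j|Y_j-\mathbb EY_j|\le\eta\sqrt M\,\omega^k\beta.$$

Since $|F_u(y)|\le\max_j|y_j|$, summing over $k$ bounds the mean. Applying both bounds to $X$ and $-X$ bounds the seminorm.

For the last claim, the law of a node's value depends only on its height and its active mode $i$. In $\mathbb EF_u(Y)$, the term $\eta\,\mathbb E\max_jY_j$ does not depend on $i$. The oscillation of the means over $i$ therefore contracts by a factor at most $1-p_{\min}\le\omega$ per level. It starts at no more than $2\beta$. ■

Three simple bounds follow.

**Proposition 9** *(i) $a^{\rm det}\le2/(p_{\min}H)$. (ii) If $\eta>0$, then $a^*\le9/\Lambda$. (iii) If $\eta\le c$, then $a^*\le1/2+C/H$.*

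*Proof:* (i) Run a deterministic algorithm on $\varphi=0$ with budget $\lfloor\frac12(1-p_{\min})^{-K}\rfloor$. The queried leaves have nominal probability at most $1/2$. The indicator of the other leaves gives the same answers and has value at least $1/2$. By (12), the returned interval has length at least $e^{-2K/H}/2$. Let $K\to\infty$.

(ii) Let $\varphi_0=0$. Give each node an independent uniform label in $S$. Let $\varphi_1(w)$ indicate that at least $K(1/M+\eta/3)$ decisions in $w$ agree with the label of the node where they are made.

If the adversary plays the labels, then after averaging over labels the agreements are independent. Each has probability $\eta+(1-\eta)/M\ge1/M+\eta/2$. So $\mathcal E\varphi_1\to1$ in probability.

For a fixed $w$, Hoeffding's inequality gives $\mathbb P(\varphi_1(w)=1)\le e^{-2\eta^2K/9}$. A union bound over the queries made when all answers are zero verifies Lemma 7(ii). Apply that lemma with $A=2\eta^2/9$ and $B=0$.

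(iii) Let $\varphi_0$ have independent fair bits as values. Obtain $\varphi_1$ by changing each zero to one independently with probability $2\varepsilon$, where $\varepsilon=100\,\omega^K$. Lemma 8 gives $\mathbb E\,\mathcal E\varphi_0\le3/4$ for small $\eta$. Evaluating $\varphi_1$ under a law optimal for $\varphi_0$ shows that

$$\mathbb E\,\mathcal E\varphi_1-\mathbb E\,\mathcal E\varphi_0\ge2\varepsilon\,(1-\mathbb E\,\mathcal E\varphi_0)\ge50\,\omega^K.$$

Both standard deviations are at most $\omega^K$, so Chebyshev's inequality verifies Lemma 7(i). Each new query adds at most $4\varepsilon^2$ to the relative entropy of the transcript. By Pinsker's inequality, Lemma 7(ii) holds with budget $\varepsilon^{-2}/200$. Apply the lemma with $B=\log(1/\omega)$ and $A=2B$. ■

### 5.2 A block that hides one bit

Fix $\alpha\in(0,1)$ and an integer $m\ge10/(1-\alpha)$. There are symmetric probability laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $m$ moments agree and for which

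$$c_m:=\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0>0.$$

Indeed, on the grid $\{j/(m+1):|j|\le m+1\}$, the function $|\xi|$ is not a polynomial of degree at most $m$. So some signed measure on the grid annihilates those polynomials but not $|\xi|$. Normalize and symmetrize its positive and negative parts.

From now on in this section, $T$ is a large integer with $1/T\le\eta\le1/\sqrt T$. For a constant $C_1\ge e$ chosen below, put

$$\lambda=\eta\sqrt T,\qquad\tau=\big(32\log(C_1/\lambda)\big)^{-1/2},\qquad q=\lfloor T^\alpha\rfloor.$$

A *block* with input $b\in\{0,1\}$ is a tree of depth $2T$ with a random output bit at each leaf. Its first $T$ levels carry no random variables and serve only to average out fluctuations. Each node $v$ with $T\le|v|<2T$ receives an independent $\xi_v\sim\nu_b$. Let $e_v(j)=\mathbf 1\{j=1\}-p_v(1)$. For a leaf $w=(w_1,\dots,w_{2T})$ whose prefix of depth $t$ is $v_t$, set

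$$Z(w)=\frac{\tau}{\sqrt T}\sum_{t=T}^{2T-1}\xi_{v_t}\,e_{v_t}(w_{t+1}),\qquad Y(w)=Z(w)+\tau G(w),$$

where the $G(w)$ are independent standard Gaussians. Given these variables, the outputs $\varphi(w)$ are independent bits with means $\operatorname{clip}(\frac12+Y(w))$, where $\operatorname{clip}$ is the projection onto $[0,1]$.

Define

$$\rho_b=\frac{\lambda\tau}2\int|\xi|\,d\nu_b,\qquad\rho=\rho_1-\rho_0=\frac{c_m\lambda\tau}2\le1.$$

The input changes the value of the block by about $\rho$.

**Lemma 10** *For every $\zeta>0$, one can choose $C_1$ and then a lower limit on $T$, both depending only on $p,\alpha,\zeta$, such that at every node $u$ of depth $T$,*

$$\big\|\mathcal E_u\varphi-\tfrac12-\rho_b\big\|_2\le\zeta\rho.$$

*Proof:* Work in the subtree rooted at $u$. Write $\varphi=\frac12+Z+X+R$, where

$$X=\tau G+\varphi-\operatorname{clip}(\tfrac12+Y),\qquad R=\operatorname{clip}(\tfrac12+Y)-(\tfrac12+Y).$$

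*The walk $Z$.* Put $k_v=h_v(\tau T^{-1/2}\xi_ve_v)$. Explicitly,

$$k_v=\frac{\lambda\tau}{T}\Big[(\xi_v)_+\big(1-p_v(1)\big)+(\xi_v)_-\,p_v(1)\Big].$$

Thus $0\le k_v\le\lambda\tau/T$, and symmetry of $\nu_b$ gives $\mathbb Ek_v=\rho_b/T$. Since $\langle p_v,e_v\rangle=0$, backward induction shows that $Z-\sum_tk_{v_t}$ has worst-case expectation exactly zero.

At each depth, the variables $k_v-\mathbb Ek_v$ are independent and centered. Apply Lemma 8 to each depth and sum, using (2). This gives

$$\|\mathcal E_uZ-\rho_b\|_2\le C\lambda\tau\,(\eta+1/T).$$

*The noise $X$.* Given all $\xi_v$, the $X(w)$ are independent and centered, with $L^2$ norms at most $2$. Lemma 8 gives $\||X|_{\mathcal E}\|_2\le C(\eta+\omega^T)$.

*The clipping error $R$.* For fixed $w$, the variable $Y(w)$ is centered and sub-Gaussian with variance proxy $2\tau^2$. Since $|R|=(|Y|-\frac12)_+$,

$$\mathbb ER(w)^2\le\int_0^\infty4x\,e^{-(x+1/2)^2/(4\tau^2)}dx\le8\tau^2e^{-1/(16\tau^2)}=8(\lambda\tau/C_1)^2.$$

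By Cauchy–Schwarz, (3) and $\eta^2T\le1$, we have $|R|_{\mathcal E}^2\le e^{1/p_{\min}}E_PR^2$. Hence $\||R|_{\mathcal E}\|_2\le C\lambda\tau/C_1$.

By (2), the total error divided by $\rho$ is at most

$$\frac C{c_m}\Big[\eta+\frac1T+\frac{\eta+\omega^T}{\lambda\tau}+\frac1{C_1}\Big].$$

Choose $C_1$ so that the last term contributes at most $\zeta/2$. The others tend to zero as $T\to\infty$, uniformly in $\eta$, because $\eta/\lambda=T^{-1/2}$, $T^{-1/2}\le\lambda\le1$, and $1/\tau=O(\sqrt{\log T})$. ■

Although the input affects the value, $q$ queries reveal almost nothing about it.

**Lemma 11** *For any adaptive algorithm that queries at most $q$ outputs of a block, the transcript laws under $b=0$ and $b=1$ are within total variation distance $T^{-3}$.*

*Proof:* First consider one variable $\xi\sim\nu_b$, observed through $q$ samples $\xi/\sqrt T+G_k$ with independent standard Gaussian noises. A sufficient statistic is $\varepsilon\xi+G$, where $\varepsilon=\sqrt{q/T}\le1$. Its density relative to the standard Gaussian is

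$$\sum_{k\ge0}\frac{\varepsilon^k\,\mathbb E\xi^k}{k!}\,\mathrm{He}_k,$$

where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. The terms with $k\le m$ agree for the two laws. Bounding the $L^1$ norm by the $L^2$ norm, the total variation distance is at most

$$\Big(\sum_{k>m}\varepsilon^{2k}/k!\Big)^{1/2}\le\varepsilon^{m+1}.$$

Return to the block. We may assume that no query is repeated, and we may reveal $Y(w)/\tau$, from which the algorithm can generate $\varphi(w)$. The queried paths contain at most $qT$ variables $\xi_v$. Draw a list of $qT$ independent values in advance, and assign them to nodes in the order in which they are first needed. This reproduces the transcript law.

Change the law of the list from $\nu_0$ to $\nu_1$, one entry at a time. Fix all entries except the one being changed, $\xi$. The $k$th answer is then a known number plus $d\,\xi/\sqrt T$ plus fresh standard Gaussian noise, for some known $d\in[-1,1]$. Its unknown part can be generated as

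$$d\,(\xi/\sqrt T+G_k)+\sqrt{1-d^2}\,G'_k,$$

with an independent standard Gaussian $G'_k$. So one change moves the transcript law by at most $\varepsilon^{m+1}$. The total is at most

$$qT\varepsilon^{m+1}\le T^{2-(1-\alpha)(m+1)/2}\le T^{-3}.\qquad■$$

### 5.3 Stacking the blocks

A *stack* of height $0$ with input $b$ is a single leaf carrying $b$. A stack of height $r+1$ is a block with input $b$, each of whose outputs is the input of a separate stack of height $r$, generated with fresh randomness. The bottom bits of a stack of height $r$ define a function on $S^{2Tr}$. Let $V_r$ be its worst-case expectation.

**Lemma 12** *There is $\zeta\in(0,1/10]$, depending only on $p$, such that the following holds with $C_1$ from Lemma 10 and $T$ large enough in terms of $p$ and $\alpha$. For every $r$ there are numbers $v_{r,0},v_{r,1}$ with*

$$\Delta_r:=v_{r,1}-v_{r,0}\ge(\rho/2)^r,\qquad\|V_r-v_{r,b}\|_2\le\zeta\rho\,\Delta_r$$

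*for both inputs $b$ and every initial mode.*

*Proof:* For $r=0$ take $v_{0,b}=b$. Assume the claim for $r$, and let $\varphi$ be the outputs of the top block in a stack of height $r+1$. The value at a leaf $w$ of this block is

$$v_{r,0}+\Delta_r\varphi(w)+D(w).$$

Given the top block, the $D(w)$ are independent, with $L^2$ norms at most $\zeta\rho\Delta_r$.

Write the value at a node $u$ of depth $T$ as $v_{r,0}+\Delta_r(\frac12+\rho_b)+X(u)$. By (2), Lemma 10, and Lemma 8 applied conditionally to $D$, we have $\|X(u)\|_2\le C\zeta\rho\Delta_r$.

The $X(u)$ are independent, and their laws depend only on the last letter of $u$. Apply Lemma 8 to the first $T$ levels. For a constant $C_2$ depending only on $p$, the mean of $\mathcal EX$ has absolute value at most $C_2\zeta\rho\Delta_r$. Its variation with the initial mode, and the standard deviation of $\mathcal EX$, are each at most $C_2\omega^T\zeta\rho\Delta_r$.

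Let $v_{r+1,b}$ be the mean of $V_{r+1}$ for initial mode $1$, and take $\zeta=\min\{1/10,1/(4C_2)\}$. Then

$$\Delta_{r+1}\ge(1-2C_2\zeta)\rho\Delta_r\ge\rho\Delta_r/2,$$

$$\|V_{r+1}-v_{r+1,b}\|_2\le2C_2\omega^T\zeta\rho\Delta_r\le4C_2\omega^T\zeta\Delta_{r+1}.$$

Since $1/\rho=O(\sqrt{T\log T})$, we have $4C_2\omega^T\le\rho$ for large $T$, independently of $r$. ■

**Lemma 13** *Let $T\ge4$. For any algorithm making at most $n$ queries to the bottom bits of a stack of height $r$, the output laws under the two inputs are within total variation distance $n(2/q)^r$.*

*Proof:* We simulate the bottom layer of blocks while reading few of their inputs. Assume again that no query is repeated.

Suppose a block with past transcript $\mathsf t$ receives a new query. Let $\pi_b(\mathsf t)$ be the conditional probability of the answer $1$ under input $b$. It is well defined, because every pattern of outputs has positive probability. Draw a fresh uniform $U\in[0,1]$ and answer $\mathbf 1\{U<\pi_b(\mathsf t)\}$. The input is needed only if $U$ lies between $\pi_0(\mathsf t)$ and $\pi_1(\mathsf t)$. Call this a *conflict*, and read the input at the first conflict. Blocks are independent given their inputs, so the simulation is exact.

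Single out one block. Fix all inputs of the layer, the algorithm's coins, and the uniform variables of the other blocks. The queries to the chosen block then follow a deterministic decision tree. Let $N$ be their number. Either $N=0$ always, and there is no conflict, or $N\ge1$ always.

In the latter case, let $\mathbb P_b$ be the transcript law of this decision tree under input $b$. For $k\le q$, the probability that the first conflict occurs at query $k$ is at most

$$\sum_{\mathsf t}\mathbb P_0(\mathsf t)\,|\pi_0-\pi_1|\le\sum_{\mathsf t}\big|\mathbb P_0(\mathsf t)\pi_0-\mathbb P_1(\mathsf t)\pi_1\big|+\sum_{\mathsf t}\big|\mathbb P_0(\mathsf t)-\mathbb P_1(\mathsf t)\big|.$$

The sums run over transcripts of length $k-1$ after which another query is made. By Lemma 11, the right side is at most $4T^{-3}$. Since $4qT^{-3}\le1/q$,

$$\mathbb P(\text{conflict})\le1/q+\mathbb P(N>q)\le2\,\mathbb EN/q.$$

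Average over the fixed data and sum over the blocks. We obtain an algorithm for the stack of height $r-1$ with the same output law. Its expected number of queries is at most $2/q$ times that of the original algorithm.

After $r$ such reductions, the algorithm reads the input of the stack with probability at most $n(2/q)^r$. When it does not read the input, its output cannot depend on it. ■

**Theorem 14** *For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $p$ and $\alpha$, with the following property. If $T\ge C_\alpha$ is an integer, $1/T\le\eta\le1/\sqrt T$, and $\lambda=\eta\sqrt T$, then*

$$a^*\le\frac{\log(1/\lambda)+\log\log(e/\lambda)+4T/H+C_\alpha}{\alpha\log T-2}.\tag{13}$$

*Proof:* Let $\varphi_b$ be the bottom bits of a stack of height $r$ with input $b$, so that $K=2Tr$. Put $y_0=v_{r,0}+\Delta_r/3$ and $y_1=v_{r,1}-\Delta_r/3$. By Lemma 12 and Chebyshev's inequality, each event in Lemma 7(i) fails with probability at most $(3\zeta\rho)^2<0.1$. Lemma 13 verifies Lemma 7(ii) with budget $0.1\,(q/2)^r$.

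We may thus take $A=\log(q/2)/(2T)$ and $B=\log(2/\rho)/(2T)$, which gives

$$a^*\le\frac{\log(2/\rho)+4T/H}{\log(q/2)}.$$

Now substitute $q\ge T^\alpha/2$ and $\rho=c_m\lambda\tau/2$, and use $\log(C_1/\lambda)\le\log C_1\cdot\log(e/\lambda)$. ■

## 6 The optimal exponent

We now combine the planner with the lower bounds. In each exponent, the budget tends to infinity with the problem parameters fixed. Limits in $H$ and $\eta$ are taken afterwards.

**Theorem 15** *Fix $p$, let Assumptions 1 and 2 hold, and put $\Lambda=\eta^2H$. The following statements hold uniformly in the dwell time.*

*(i) $c/H\le a^{\rm det}\le C/H$.*

*(ii) As $H\to\infty$ and $\Lambda\to0$,*

$$a^*=(1+o(1))\,\frac12\min\Big\{1,\frac{\log(1/\Lambda)}{\log H}\Big\},$$

*where the minimum equals $1$ if $\eta=0$.*

*(iii) If $\Lambda\ge\Lambda_0>0$, then, with constants depending only on $p$ and $\Lambda_0$,*

$$\frac c{\Lambda\log(1/\eta)}\le a^*\le\frac C{\Lambda+\log(1/\eta)}.$$

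*Proof:* Part (i) is (6) and Proposition 9(i).

For (ii), apply Theorem 6 with $T=\bar H$. Then $\chi^2$ has order $\max\{\Lambda,1/H\}$, so $\chi\to0$. Also $2L\le4\chi\sqrt{\bar H}$. Hence

$$\frac1{a^*}\le\frac{\log C_s+s\log(4\sqrt{\bar H})}{\log(1/\chi)}=(s+o(1))\,\frac{\log H}{\min\{\log H,\log(1/\Lambda)\}}.$$

Letting $s\downarrow2$ gives the lower estimate on $a^*$. If $\eta<1/H$, the minimum in (ii) equals $1$, and the upper estimate is Proposition 9(iii). If $\eta\ge1/H$, the minimum is its second term, and we apply Theorem 14 with $T=\lceil H\rceil$. Then $\lambda=(1+o(1))\sqrt\Lambda\to0$, and (13) gives

$$a^*\le(1+o(1))\,\frac{\log(1/\Lambda)}{2\alpha\log H}.$$

Let $\alpha\uparrow1$.

For the lower estimate in (iii), suppose first that $\bar\eta\le1/4$. Take $s=3$ and $T=\min\{\bar H,1/(16\bar\eta^2)\}$. Then $\chi\le1/2$, $2L\le1/\eta$ and $\bar H/T\le C\Lambda$, so (11) gives the claim. If $\bar\eta>1/4$, then $\eta>\sqrt{p_{\min}}/4$, because $\bar H\ge16$. In that case (6) suffices.

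For the upper estimate, Proposition 9(ii) gives $a^*\le9/\Lambda$. When $\eta$ is below a constant, Theorem 14 with $\alpha=1/2$ and $T=\lfloor\eta^{-2}\rfloor\le H/\Lambda_0$ also gives $a^*\le C/\log(1/\eta)$. For the remaining $\eta$ we have $\log(1/\eta)\le C\Lambda$. Together these bounds prove the claim. ■

Four cases illustrate the theorem. In the first three, $\eta=H^{-\theta}$ and $H\to\infty$.

**Case 1: Rare interventions, $\theta\ge1$.** The adversary acts at most about once in $H$ decisions, and $a^*\to1/2$. Randomization raises the exponent from order $1/H$ to the Monte Carlo value. □

**Case 2: Frequent but undetectable interventions, $1/2<\theta<1$.** Here $a^*\to\theta-1/2$. For instance, at $\eta=H^{-3/4}$ the exponent of $1/\varepsilon$ in the budget needed for a gap $\varepsilon$ tends to $4$, rather than $2$. Yet by (3), the law of $\lceil H\rceil$ consecutive decisions approaches the nominal law in total variation, whatever the adversary does. □

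**Case 3: The critical level, $\theta=1/2$.** The two bounds in (iii) agree up to constants, and $a^*$ has order $1/\log H$. No algorithm has a positive exponent that is uniform in the horizon. □

**Case 4: Stronger contamination.** For $\eta=H^{-\theta}$ with $0<\theta<1/2$, the exponent lies between constant multiples of $H^{2\theta-1}/\log H$ and $H^{2\theta-1}$. For fixed $\eta>0$ it has order $1/H$. Randomization then improves on exhaustive tree search only by a factor in the exponent that stays bounded as $H$ grows. □

## 7 Conclusions and future work

For positive Markov chains and arbitrary bounded costs, we determined how the best certification exponent behaves at long horizons when the switches are slightly adversarial. The answer is asymptotically exact when $\eta^2H\to0$. It is exact in order when $\eta^2H$ is of order one, and when $\eta$ is fixed.

Between the last two regimes, our bounds leave a factor of order $\min\{\Lambda,\log(1/\eta)\}$, which we have not closed. Chains with zero entries need a separate analysis, since (1) and (3) fail for them. The hard instances have stable affine modes but irregular costs, so better rates may hold under uniform regularity in fixed dimension. Finally, Algorithm 1 was designed for its exponent, and its constants are large. Whether a practical planner attains the same rates remains open.
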